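# DERIVATIVE-FREE METHODS FOR LINEAR COMPLEMENTARITY PROBLEMS WITH A SPARSE SOLUTION: MONOTONICITY VERSUS SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free methods for complementarity problems usually rely on monotonicity or on symmetry of the Jacobian. We ask which of the two allows a linear problem in $n$ variables, with a solution having at most $s$ nonzero entries, to be solved with far fewer than $n$ function evaluations. For monotone problems, symmetric or not, we give a randomized method that reaches residual $\varepsilon$ with probability $1-\delta$ after $O(s\log^4(nK/(\varepsilon\delta)))$ evaluations. It is given $s$ and a bound $K$ on the norms of the data and the solution. It needs no transposed product and no assumption on conditioning, but its arithmetic cost is exponential in $s$. For symmetric problems, we prove that every randomized method needs $\Omega(n)$ evaluations in the worst case, even if $s=1$, the matrix has only one negative eigenvalue, and $K$ and $1/\varepsilon$ are polynomial in $n$.

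**Key words:** *linear complementarity problems, derivative-free methods, sparse solutions, evaluation complexity*

**Mathematics Subject Classification:** *65K15, 90C33, 90C56, 90C60*

## 1 Introduction

Given $F(x)=Mx+q$ with $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

We measure accuracy by the Fischer-Burmeister residual $\Phi_{\rm FB}(x)$, whose $i$th component is $x_i+F_i(x)-\sqrt{x_i^2+F_i(x)^2}$. Norms are Euclidean or spectral unless stated otherwise. By [17],

$$(2-\sqrt2)\,\|\min(x,F(x))\|\le\|\Phi_{\rm FB}(x)\|\le(2+\sqrt2)\,\|\min(x,F(x))\|. \tag{1.2}$$

A method is derivative-free if it learns about $M$ and $q$ only by evaluating $F$ at points of $R^n$. We assume exact real arithmetic and count the evaluations.

Such a method cannot in general multiply by $M^T$, as the gradient of $\Psi=\frac12\|\Phi_{\rm FB}\|^2$ requires. One remedy is to assume that $F$ is monotone, that is, $M+M^T$ is positive semidefinite; see, e.g., [7, 13, 18]. Li [10] assumed instead that the Jacobian is symmetric, so that a difference of two values of $F$ supplies the transposed product. This led to conjugate gradient type methods for large, possibly nonmonotone and nonlinear problems, with $\liminf\|\nabla\Psi(x_k)\|=0$.

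We compare the two assumptions when (1.1) has an $s$-sparse solution, meaning one with at most $s$ nonzero entries. If its support were known, $s+1$ evaluations would reveal all the data needed to solve the problem. What is the cost of not knowing the support, and which assumption keeps that cost small?

The case of a linear equation $My=b$ suggests symmetry. If $M=M^T$, the product $Mg$ gives the measurement $(Mg)^Ty=g^Tb$ of the unknown solution. With $s+1$ Gaussian vectors $g$, almost surely every $s$-sparse $y$ that fits the measurements solves the equation, since $My-b$ lies in one of finitely many fixed subspaces of dimension at most $s+1$. For complementarity problems the answer is the opposite.

* **Monotonicity suffices** (Theorem 3.7). If $F$ is monotone and $K$ bounds the norms of $M$, $q$ and an $s$-sparse solution, then a randomized method that knows $s$ and $K$ finds $y\ge0$ with $\|\Phi_{\rm FB}(y)\|\le\varepsilon$, with probability $1-\delta$, in $O(s\log^4(nK/(\varepsilon\delta)))$ evaluations.
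* **Symmetry does not** (Theorem 4.3). For symmetric $M$ with one negative eigenvalue, $\Omega(n)$ evaluations are necessary in the worst case, even when the unique solution is a coordinate vector and $K$ and $1/\varepsilon$ are polynomial in $n$.

The first result concerns information only. The method does $(nK/\varepsilon)^{O(s)}$ arithmetic per evaluation and is not proposed as a practical solver.

To our knowledge, earlier bounds for general monotone problems are at least linear in $n$, or polynomial in $1/\varepsilon$, or governed by a condition measure such as an error bound constant [16]. Fast rates for sparse minimization assume restricted strong convexity [1, 9]. Oblivious sketches for sparse least squares avoid that assumption, but they multiply the data from the left and need $\Theta(s\log(n/s)/\varepsilon^2)$ rows for relative error $\varepsilon$ [11]. Small supports have also been exploited for zero-sum games whose entries can be queried [12]. A general linear system requires $n$ products when the transpose is unavailable, even if it is perfectly conditioned [5]. The lower bound in [2] shows that our dependence on $s$ is optimal up to logarithms (Remark 3.9).

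Several ingredients are borrowed. We cut at a centroid as in [14], estimate $\ell_1$ norms by Indyk's method [8], and reweight constraints in the manner of Clarkson [3]. Deleting the few points that carry much of a norm is the filtering idea of robust statistics [6]. The two procedures below follow the classical description of the solution set of a monotone problem as a polyhedron on which $(M+M^T)x$ is constant [4]. That one negative eigenvalue can make quadratic programming hard is known from [15], in the sense of NP-hardness. Gaussian conditioning is a standard tool for matrix-vector lower bounds [2].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats symmetric problems.

## 2 A Derivative-Free Elimination Algorithm

The inputs are an integer $1\le s\le n$, a bound $K\ge2$, and $\varepsilon,\delta\in(0,1)$. Put

$$\theta=\frac{\varepsilon^2}{500nK},\qquad \eta=\Big(\frac{\theta}{200K^2}\Big)^2,\qquad h=\frac{\eta}{2K^2\sqrt s}.$$

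Let $\Omega=\{x\ge0:\|x\|\le K\}$, and let $Z$ be the set of $s$-sparse points of $\Omega$ whose entries are multiples of $h$. Then $|Z|\le(n(K/h+1))^s$. The algorithm maintains a set $C\subseteq Z$ of candidates. Each stage either deletes a fixed fraction of $C$ or returns an approximate solution.

Write $S=(M+M^T)/2$. If $Sd=0$, then $M^Td=-Md$. On such vectors the device of [10] works with the opposite sign. Procedure 1 deletes candidates until their differences are, on average, almost annihilated by $S$. Procedure 2 then uses this approximate transpose to test the inequalities in (1.1).

Both procedures estimate many $\ell_1$ norms at once. Let $r(z)=\sum_y|u(z,y)|$ for a finite array $u$, and let $m\ge5$ be odd. Draw $m$ independent families $(\gamma_y)$ of independent standard Cauchy variables, and let $\hat r(z)$ be the median of the $m$ numbers $|\sum_y\gamma_yu(z,y)|$. The same families serve all $z$. We call $\hat r$ a *sketch* of $r$.

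**Definition 2.1.** A sketch is *accurate on a set* $P$ if

$$\sum_{z\in P}|\hat r(z)-r(z)|\le\frac1{10}\sum_{z\in P}r(z).$$

The following lemma is a form of the estimate in [8].

**Lemma 2.2.** *There are absolute constants $c_1,c_2>0$ such that, for every fixed $P$, a sketch is accurate on $P$ with probability at least $1-c_1e^{-c_2m}$.*

*Proof.* By stability of the Cauchy law, $\hat r(z)$ is distributed as $r(z)\xi$, where $\xi$ is the median of $m$ independent copies of $|\gamma|$. Let $p(t)=\Pr(|\gamma|>t)$ and $\psi(t)=4p(t)(1-p(t))$. Then $\psi(t)<1$ for $t\ne1$, $\psi$ decreases on $[1,\infty)$, and $\psi(t)\le4/t$. The binomial tail bound gives $\Pr(\xi>t)\le\psi(t)^{m/2}$ for $t>1$ and $\Pr(\xi<t)\le\psi(t)^{m/2}$ for $t<1$. Hence

$$\mathbb E\,(|\xi-1|-0.05)_+\le\psi(0.95)^{m/2}+\int_{1.05}^\infty\psi(t)^{m/2}dt\le\psi(0.95)^{m/2}+16\,\psi(1.05)^{m/2-2}.$$

Now apply Markov's inequality to $\sum_{z\in P}(|\hat r(z)-r(z)|-0.05\,r(z))_+$. □

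For nonempty $C\subseteq Z$, let $\operatorname{avg}$ denote the average over $C$, and define

$$\begin{gathered}x=\operatorname{avg}_z z,\qquad a(z)=(z-x)^TF(x),\qquad \alpha=\operatorname{avg}_z|a(z)|,\\ r(z)=\operatorname{avg}_y|(z-x)^TF(y)|,\qquad\sigma=\operatorname{avg}_z r(z).\end{gathered}\tag{2.1}$$

Note that $\operatorname{avg}a=0$ and $|a(z)|\le r(z)$. The iteration limits are

$$T_0=1+\lfloor200\ln|Z|\rfloor,\quad T_1=\lceil140\ln(K^3/\eta)\rceil,\quad J=\lceil1+\log_{5/4}(6nK^3/\theta)\rceil,\quad T_2=11J^2.$$

We take for $m$ the least odd integer $m\ge5$ with

$$T_0(T_1+T_2)(n+3)\,c_1e^{-c_2m}\le\delta. \tag{2.2}$$

**Procedure 1.** Perform the following round at most $T_1$ times, and report failure if none of these rounds returns.

(a) For the current $C$, compute $x$, $a$, $\alpha$, a sketch $\hat r$ of $r$, and $\hat\sigma=\operatorname{avg}\hat r$.

(b) If $\hat\sigma\le1000\eta$, return.

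(c) Delete from $C$ every $z$ with

$$a(z)>\eta\qquad\text{or}\qquad\hat r(z)>\hat\sigma/3+2\alpha+13|a(z)|. \tag{2.3}$$

When Procedure 1 returns, we freeze $x$, $a$ and $\alpha$, and define the affine functions

$$\begin{gathered}F_0(z)=-x^TMx-q^Tz,\qquad G_0(z)=F_0(z)+\theta,\\ G_i(z)=F_i(x)-(M^T(z-x))_i+\theta,\qquad i=1,\dots,n.\end{gathered}\tag{2.4}$$

The vector $F$ still consists of $F_1,\dots,F_n$ only. For $i\ge1$ we have

$$G_i(z)=F_i(z)-2(S(z-x))_i+\theta. \tag{2.5}$$

**Procedure 2.** Let $B_1=\{z\in C:|a(z)|\le2\alpha\}$ and $\rho_0=\dots=\rho_n=1$. For $t=1,\dots,T_2$, perform the following round.

(a) For $i=0,\dots,n$, put

$$f_i^t=\frac1{|B_1|}\sum_{z\in B_t}F_i(z),\qquad\bar f_i^t=\frac1{|B_1|}\sum_{z\in B_t}|F_i(z)|.$$

Compute $f_i^t$ and a sketch $\hat f_i^t$ of $\bar f_i^t$. Let $I_t=\{i:f_i^t<\hat f_i^t/4-4\theta\}$.

(b) For $z\in B_t$, compute $l(z)=\sum_{i\in I_t}\rho_iG_i(z)$ and a sketch $\hat c(z)$ of $c(z)=\sum_{i\in I_t}\rho_i|G_i(z)|$.

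(c) Delete from $C$ every $z\in B_t$ with $l(z)<0.8\,\hat c(z)$, and let $B_{t+1}$ be what remains of $B_t$. Multiply $\rho_i$ by $5/4$ for each $i\in I_t$.

After the last round, put $\lambda_t=2^{t/(11J)}$ and return

$$y=\frac{\sum_{t=1}^{T_2}\lambda_t\sum_{z\in B_t}z}{\sum_{t=1}^{T_2}\lambda_t|B_t|}. \tag{2.6}$$

The two procedures combine into the DFE (Derivative-Free Elimination) algorithm.

**DFE Algorithm**

**Step 0** Evaluate $q=F(0)$. Set $C:=Z$ and $k:=0$.

**Step 1** Set $N_k:=|C|$. Run Procedure 1 and then Procedure 2, but break off and go to Step 2 as soon as $|C|\le0.995N_k$. If Procedure 2 returns $y$, output $y$ and stop.

**Step 2** Set $k:=k+1$. If $C$ is empty or $k=T_0$, report failure. Otherwise go to Step 1.

**Remark 2.3.** Each round costs at most $2m+2$ evaluations. Indeed, one evaluation gives $Mv=F(v)-q$ for any $v$, and hence any linear combination $\sum_y\gamma_yF(y)$. This covers part (a) of both procedures. For part (b) of Procedure 2, observe that $\sum_{i=1}^nv_i(M^T(z-x))_i=(Mv)^T(z-x)$. One evaluation therefore gives any linear combination of the $G_i$ at all candidates simultaneously.

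## 3 Global Convergence and Evaluation Complexity

Throughout this section we make the following assumption.

**Assumption A**

(1) The matrix $S=(M+M^T)/2$ is positive semidefinite, $\|M\|\le K$ and $\|q\|\le K$.

(2) Problem (1.1) has an $s$-sparse solution $z^*$ with $\|z^*\|\le K$.

The solution need not be unique or strictly complementary. We write $|v|_S=(v^TSv)^{1/2}$.

**Remark 3.1.** (i) On $\Omega$ we have $\|F(z)\|\le2K^2$ and $|z|_S\le K^{3/2}$. Also $\|Sv\|\le\sqrt K\,|v|_S$ for all $v$.

(ii) Round the entries of $z^*$ down to multiples of $h$, obtaining $z^\circ\in Z$. Then $\|z^\circ-z^*\|\le h\sqrt s$ and $(z^\circ)^TF(z^*)=0$. Since $F(z^\circ)=F(z^*)+M(z^\circ-z^*)$,

$$F_i(z^\circ)\ge-\eta\quad(1\le i\le n),\qquad(y-z^\circ)^TF(z^\circ)\ge-\eta\quad(y\in\Omega). \tag{3.1}$$

Taking $y=0$ gives $(z^\circ)^TF(z^\circ)\le\eta$.

Call a run *regular* if every sketch $\hat r$ is accurate on $C$ and on $C\cap\{z^\circ\}$, every sketch $\hat f^t$ is accurate on each singleton $\{i\}$, and every sketch $\hat c$ is accurate on $B_t$ and on $B_t\cap\{z^\circ\}$. Each sketch uses fresh random variables. By Lemma 2.2 and (2.2), a run is regular with probability at least $1-\delta$.

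The first lemma takes the place of symmetry. It bounds the observable quantity $r(z^\circ)$ by means of monotonicity alone.

**Lemma 3.2.** *Let $C\subseteq Z$ be nonempty, with the notation (2.1).*

(i) *If $|\chi(y)|\le1$ on $C$, then $|\operatorname{avg}_y\chi(y)(y-x)|_S\le\sqrt{2\sigma}$. Consequently, for every $v\in R^n$,*

$$\operatorname{avg}_y|v^TS(y-x)|\le|v|_S\sqrt{2\sigma}. \tag{3.2}$$

(ii) *If $z^\circ\in C$, then*

$$|z^\circ-x|_S^2\le\eta-a(z^\circ),\qquad r(z^\circ)\le\sigma/4+\alpha+11|a(z^\circ)|+10\eta. \tag{3.3}$$

*Proof.* Let $u=\operatorname{avg}_y\chi(y)(y-x)$. Since $(z-x)^TM(y-x)=(z-x)^TF(y)-a(z)$,

$$|u|_S^2=u^TMu\le\operatorname{avg}_{z,y}|(z-x)^TM(y-x)|\le\sigma+\alpha\le2\sigma.$$

Choosing $\chi(y)$ as the sign of $v^TS(y-x)$ and using the Cauchy-Schwarz inequality gives (3.2).

For (ii), put $d=z^\circ-x$, $\kappa=\eta-a(z^\circ)$ and $\omega(y)=(y-z^\circ)^TF(z^\circ)+\eta$. The function $\omega$ is affine, and it is nonnegative on $\Omega$ by (3.1). From $F(x)=F(z^\circ)-Md$ we get

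$$\omega(x)+|d|_S^2=\kappa.$$

This proves the first inequality and shows that $0\le\omega(x)\le\kappa$. Next, $d^TM(y-x)=2d^TS(y-x)-(y-x)^TMd$ and $(y-x)^TMd=\omega(y)-\omega(x)-a(y)$. Therefore

$$d^TF(y)=a(z^\circ)+2d^TS(y-x)-\omega(y)+\omega(x)+a(y).$$

Average the absolute values, using (3.2) and $\operatorname{avg}\omega=\omega(x)$:

$$r(z^\circ)\le|a(z^\circ)|+2\sqrt{2\sigma\kappa}+2\kappa+\alpha.$$

The claim follows from $2\sqrt{2\sigma\kappa}\le\sigma/4+8\kappa$ and $\kappa\le|a(z^\circ)|+\eta$. □

**Lemma 3.3.** *In a regular run, Procedure 1 never deletes $z^\circ$ and never reports failure. If it returns, then $\sigma\le1200\eta$.*

*Proof.* Regularity gives $0.9\sigma\le\hat\sigma\le1.1\sigma$, which proves the last assertion. Consider a round that reaches part (c), so that $\hat\sigma>1000\eta$ and $\sigma>900\eta$. If $z^\circ\in C$, then (3.3) gives $a(z^\circ)\le\eta$ and

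$$\hat r(z^\circ)\le1.1\,r(z^\circ)\le0.32\,\hat\sigma+1.1\alpha+12.1|a(z^\circ)|.$$

Thus $z^\circ$ is kept.

Let $D$ be the deleted set and $\sigma_D=|C|^{-1}\sum_{z\in D}r(z)$. The first test in (2.3), together with $r\ge|a|$ and $\operatorname{avg}a=0$, gives $\sigma_D\ge\alpha/2-\eta$. The second gives

$$\sigma-\sigma_D\le\sigma/10+\hat\sigma/3+15\alpha\le\sigma/2+15\alpha.$$

Eliminating $\alpha$, we find $31\sigma_D\ge\sigma/2-30\eta$, and so

$$\sigma_D\ge\sigma/70. \tag{3.4}$$

Deletion moves the centroid, so we measure progress by a quantity that does not refer to it:

$$U(C)=\sum_{y\in C}\ \min_{b\in R}\ \sum_{z\in C}|z^TF(y)-b|.$$

Let $b_y$ attain the inner minimum. Since $x$ is the centroid, $\sum_y|x^TF(y)-b_y|\le U(C)/|C|$. It follows that $U(C)\le|C|^2\sigma\le2U(C)$ and, by (3.4), that

$$U(C)-U(C\setminus D)\ge\sum_{y\in C}\sum_{z\in D}|z^TF(y)-b_y|\ge|C|^2\sigma_D-\frac{|D|}{|C|}U(C)\ge\Big(\frac1{70}-\frac{|D|}{|C|}\Big)U(C).$$

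Unless the stage is broken off, $|D|/|C|<1/200$, and $U$ is multiplied by at most $1-1/140$. At the start of the stage, $U\le4K^3N_k^2$. At the start of any round that reaches (c), $U\ge450\eta|C|^2\ge400\eta N_k^2$. Hence round $T_1$ cannot reach (c). □

In the next three lemmas, $\bar C$ denotes the set of candidates at the moment when Procedure 1 returns. Markov's inequality gives $|B_1|\ge|\bar C|/2$.

**Lemma 3.4.** *In a regular run,*

$$\frac1{|B_1|}\sum_{z\in B_1}|G_i(z)-F_i(z)|\le2\theta,\qquad i=0,\dots,n, \tag{3.5}$$

*and Procedure 2 never deletes $z^\circ$.*

*Proof.* For $i=0$, (3.5) is immediate. For $i\ge1$, apply (3.2) to $\bar C$ and the coordinate vector $v=e_i$. The average of $|2(S(z-x))_i|$ over $B_1$ is at most $4\sqrt{2400K\eta}\le\theta$, and (2.5) gives (3.5).

Suppose that $z^\circ\in B_1$. By (3.3), $|z^\circ-x|_S^2\le\eta+2\alpha\le2500\eta$. Remark 3.1 and $\theta=200K^2\sqrt\eta$ now give

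$$G_i(z^\circ)\ge\theta-\eta-100\sqrt{K\eta}\ge0,\qquad i\ge1,$$

$$G_0(z^\circ)=\theta-(z^\circ)^TF(z^\circ)+|z^\circ|_S^2-|x|_S^2\ge\theta-\eta-100K^{3/2}\sqrt\eta\ge0.$$

In every round, therefore, $l(z^\circ)=c(z^\circ)\ge0.8\,\hat c(z^\circ)$. □

Define $g_i^t$ and $\bar g_i^t$ in the same way as $f_i^t$ and $\bar f_i^t$, with $G_i$ in place of $F_i$. The numbers $\bar g_i^t$ are nonincreasing in $t$, and $\bar g_i^t\le3K^3$ by (2.4).

**Lemma 3.5.** *In a regular run, each index $i$ belongs to at most $J$ of the sets $I_t$ formed in one call of Procedure 2. Moreover,*

$$g_i^t\ge\bar g_i^t/5-7\theta\qquad\text{whenever }i\notin I_t. \tag{3.6}$$

*Proof.* By (3.5), $|g_i^t-f_i^t|\le2\theta$ and $|\bar g_i^t-\bar f_i^t|\le2\theta$. If $i\notin I_t$, then $g_i^t\ge0.225(\bar g_i^t-2\theta)-6\theta$, which implies (3.6). If $i\in I_t$, then $g_i^t<0.275\,\bar g_i^t-1.45\,\theta$. Since $g_i^t\ge-\bar g_i^t$, we obtain

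$$g_i^t\le\bar g_i^t/3\quad\text{and}\quad\bar g_i^t\ge\theta\qquad\text{for }i\in I_t. \tag{3.7}$$

Let $\Gamma=\sum_{z\in B_t}c(z)=|B_1|\sum_{i\in I_t}\rho_i\bar g_i^t$, and let $\Gamma_D$ be the part of this sum contributed by the points deleted in round $t$. Deleted points satisfy $l\ge-c$, and the others satisfy $l\ge0.8\,\hat c$. By (3.7) and regularity,

$$\Gamma/3\ge\sum_{z\in B_t}l(z)\ge0.8\,(\Gamma-\Gamma_D-\Gamma/10)-\Gamma_D.$$

Hence $\Gamma_D\ge\Gamma/5$. The deletion thus offsets the multiplication of the weights by $5/4$, and $\sum_{i=0}^n\rho_i\bar g_i^t$ never exceeds its initial value, which is at most $6nK^3$. If $i$ belongs to $I_t$ for the $p$th time, then (3.7) gives $(5/4)^{p-1}\theta\le6nK^3$, so that $p\le J$. □

No single round need satisfy all the inequalities. The weights $\lambda_t$ are chosen so that a violation in one round is paid for by the surplus (3.6) of earlier rounds.

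**Lemma 3.6.** *If Procedure 2 returns $y$ in a regular run, then $y\ge0$ and $\|\Phi_{\rm FB}(y)\|\le\varepsilon$.*

*Proof.* Clearly $y\in\Omega$. Fix $i\in\{0,\dots,n\}$ and put

$$L=\sum_{t=1}^{T_2}\lambda_t,\qquad Q=\sum_{t:\,i\notin I_t}\lambda_t\bar g_i^t.$$

Suppose that $i\in I_t$ and $t>11J$. Among the $11J$ preceding rounds $t'$, at least $10J$ have $i\notin I_{t'}$, and each has $\lambda_{t'}\bar g_i^{t'}\ge\lambda_t\bar g_i^t/2$. Thus $\lambda_t\bar g_i^t\le Q/(5J)$, and the sum of $\lambda_t\bar g_i^t$ over all such $t$ is at most $Q/5$.

The rounds with $i\in I_t$ and $t\le11J$ contribute at most $6JK^3$ to $\sum_t\lambda_t\bar g_i^t$. This is at most $\theta L$, because $L\ge11J\,2^{J-1}$ and $2^{J-1}\ge6nK^3/\theta$. Using (3.6) when $i\notin I_t$ and $g_i^t\ge-\bar g_i^t$ otherwise, we get

$$\sum_t\lambda_tg_i^t\ge-8\theta L,\qquad\text{hence}\qquad\sum_t\lambda_tf_i^t\ge-10\theta L.$$

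The stage was not broken off, so $|B_t|\ge|B_1|/2$ for all $t$. Since $F_i$ is affine, (2.6) yields

$$F_i(y)\ge-20\theta,\qquad i=0,\dots,n. \tag{3.8}$$

Each candidate has weight at most $2/|B_1|\le4/|\bar C|$ in (2.6). Lemma 3.2(i) therefore gives $|y-x|_S\le4\sqrt{2400\eta}\le200\sqrt\eta$. Consequently,

$$y^TF(y)=|y|_S^2-|x|_S^2-F_0(y)\le400K^{3/2}\sqrt\eta+20\theta\le22\theta.$$

For $i\ge1$, (3.8) implies $\min(y_i,F_i(y))^2\le y_i(F_i(y)+20\theta)+400\theta^2$. Summing,

$$\|\min(y,F(y))\|^2\le22\theta+20\sqrt nK\theta+400n\theta^2\le35nK\theta.$$

The conclusion follows from (1.2) and the choice of $\theta$. □

We can now prove the main result.

**Theorem 3.7.** *Under Assumption A, the DFE Algorithm uses*

$$O\Big(s\log^4\frac{nK}{\varepsilon\delta}\Big)$$

*evaluations of $F$ and, with probability at least $1-\delta$, outputs $y\ge0$ with $\|\Phi_{\rm FB}(y)\|\le\varepsilon$. The implied constant is absolute.*

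*Proof.* In a regular run, $z^\circ$ stays in $C$ by Lemmas 3.3 and 3.4. Every stage that produces no output multiplies $|C|$ by at most $0.995$, so there are at most $200\ln|Z|<T_0$ such stages. The algorithm therefore produces an output, and Lemma 3.6 applies.

Put $\ell=\log(nK/(\varepsilon\delta))$. Then $T_0=O(s\ell)$, $T_1=O(\ell)$, $T_2=O(\ell^2)$ and, by (2.2), $m=O(\ell)$. By Remark 2.3, every run uses at most $1+T_0(T_1+T_2)(2m+2)=O(s\ell^4)$ evaluations. □

**Corollary 3.8.** (i) *Suppose, in addition to Assumption A, that a known $\mu\in(0,1]$ is a lower bound for the eigenvalues of $S$ and for the nonzero entries of $z^*$. Then $O(s\log^4(nK/(\mu\delta)))$ evaluations determine $z^*$ exactly with probability at least $1-\delta$.*

(ii) *Let $A+A^T$ be positive semidefinite, let $Ay=b$ have an $s$-sparse solution $y^*$, and let $\|A\|,\|b\|,\|y^*\|\le K$. Then $O(s\log^4(nK/(\varepsilon\delta)))$ products with $A$, and none with $A^T$, give $y$ with $\|Ay-b\|\le\varepsilon$ with probability at least $1-\delta$.*

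*Proof.* (i) Let $v=\min(y,F(y))$. The vectors $y-v$ and $F(y)-v$ are nonnegative and complementary, so $(y-v-z^*)^T(F(y)-v-F(z^*))\le0$. Expanding gives $\mu\|y-z^*\|\le(1+K)\|v\|$. With $\varepsilon=\mu^2/(5(1+K))$, we get $\|y-z^*\|<\mu/2$, so the support of $z^*$ is $\{i:y_i>\mu/2\}$. At most $s$ more evaluations give the corresponding principal submatrix. It is nonsingular and, with $q$, determines $z^*$.

(ii) Apply Theorem 3.7, with bound $2K$ and tolerance $\varepsilon/2$, to the monotone map $F(x',x'')=(Ay-b,\ b-Ay)$, where $y=x'-x''$. The positive and negative parts of $y^*$ form an $s$-sparse solution, and $\|Ay-b\|\le2\|\Phi_{\rm FB}(x',x'')\|$ by (1.2). □

**Remark 3.9.** It is shown in [2] that randomized methods need $\Omega(s/(\log^2s\,\log\log s))$ products to solve $s\times s$ symmetric positive definite systems of condition number $O(s^2)$ to accuracy polynomial in $1/s$. In view of the reduction in (ii), the factor $s$ in Theorem 3.7 can be improved by logarithmic factors at most.

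## 4 A Lower Bound for Symmetric Problems

We construct a symmetric problem in which each of $e_1,\dots,e_{n-1}$ is nearly a solution, and one small entry of $M$ decides which of them is the solution. Random noise in the other entries conceals that entry.

Let $n\ge100$. The variable is $X=(x,t)\in R^n\times R$, and the notation of Section 2 is no longer in use. Put

$$\Lambda=100n^5,\qquad\tau=10^{-3}n^{-2},\qquad\Delta=10^{-5}n^{-3},\qquad E_i=e_ie_{i+1}^T+e_{i+1}e_i^T.$$

Let $\mathcal H$ be the space of symmetric $n\times n$ matrices $N$ with $N_{ki}=0$ for $|k-i|\le1$. We give it the Euclidean norm $\|\cdot\|_{\mathcal H}$ of the entries above the diagonal. Call $N\in\mathcal H$ *admissible* if all its entries are at most $1/(40n)$ in absolute value. For $N\in\mathcal H$ and $1\le j\le n-1$, let

$$P=0.1\,I+N-\Delta\sum_{i\ne j}E_i,$$

where $i$ ranges over $1,\dots,n-1$. Define $M=M^T$ and $q$ by

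$$\begin{gathered}M_{ki}=(k-i)^2+0.9(k+i)+\Lambda-0.1+P_{ki},\qquad q_k=-\Lambda-1.8k\qquad(k,i\le n),\\ M_{k,n+1}=-2k,\qquad M_{n+1,n+1}=-2,\qquad q_{n+1}=2n-1.\end{gathered}\tag{4.1}$$

**Lemma 4.1.** *Let $N$ be admissible. Then:*

(i) *$M$ has exactly one negative eigenvalue, $\|M\|,\|q\|\le200n^6$, and all level sets of $\Psi$ are bounded;*

(ii) *$(e_j,0)$ is the only solution of (1.1);*

(iii) *if $\|\Phi_{\rm FB}(x,t)\|\le(10n)^{-9}$, then $j$ is the only index with $x_j>1/2$.*

*Proof.* Write $\alpha=\sum_ix_i$, $\Theta=\sum_ii\,x_i+t$, and

$$H_{ki}=M_{ki}+q_k=(k-i)^2-0.9(k-i)-0.1+P_{ki}.$$

Then

$$F_k(X)=\sum_iH_{ki}x_i+(\alpha-1)(\Lambda+1.8k)-2kt\quad(k\le n),\qquad F_{n+1}(X)=2n-1-2\Theta. \tag{4.2}$$

Let $\Delta_i=\Delta$ for $i\ne j$ and $\Delta_j=0$. We have $H_{ii}=0$, $H_{i+1,i}=-\Delta_i$ and $H_{i,i+1}=1.8-\Delta_i$. All other entries of $H$ are positive, and $|H_{ki}|\le n^2$. In particular, $(e_j,0)$ is a solution.

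To prove (i), let $p=(1,2,\dots,n,1)^T$, $g_k=k^2+0.9k$ and $\Lambda'=\Lambda-0.1$, and let $e$ be the vector of ones. The last row and column of $M+2pp^T$ vanish, and its leading block is

$$\Lambda'(e+g/\Lambda')(e+g/\Lambda')^T+P-gg^T/\Lambda'.$$

This block is positive definite, since $\|P-0.1I\|\le1/40$ and $\|g\|^2/\Lambda'\le0.05$. So $M$ has at most one negative eigenvalue, and it has one because $M_{n+1,n+1}<0$. The norm bounds hold because all entries in (4.1) are at most $101n^5$ in absolute value. On a level set of $\Psi$, (1.2) bounds all variables and $F_{n+1}$ from below. This bounds $\Theta$ from above, so the level set is bounded.

For (ii) and (iii), take $\tilde X$ with $\|\Phi_{\rm FB}(\tilde X)\|\le(10n)^{-9}$. Put $v=\min(\tilde X,F(\tilde X))$, $X=(x,t)=\tilde X-v$ and $\zeta=\|(I-M)v\|$. By (1.2), $\|v\|\le2(10n)^{-9}$ and $\zeta\le\Delta/10$. The vectors $X$ and $F(\tilde X)-v=F(X)-(I-M)v$ are nonnegative and complementary. Hence

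$$F_k(X)\ge-\zeta\ \text{ for all }k,\qquad F_k(X)\le\zeta\ \text{ if }X_k>0. \tag{4.3}$$

The last component gives $\Theta\le n-1/2+\zeta/2$, so $\alpha,t\le n$. By (4.2), $|F_k(X)-\Lambda(\alpha-1)|\le n^3+4n^2$ for $k\le n$. The first inequality in (4.3) shows that $\alpha\ge1-1/(50n^2)$. Thus $x\ne0$, and the second shows that $\alpha\le1+1/(50n^2)$. The bound on $\Theta$ now rules out $\{n\}$ as the support of $x$.

Completing the square in (4.2), we can write

$$F_k(X)=\alpha(k-c)^2+c'+(Px)_k,\qquad c=\frac{\Theta+0.45(2-\alpha)}{\alpha},$$

where $c'$ does not depend on $k$ and $-0.01\le(Px)_k\le0.11$. By (4.3),

$$(k-c)^2\le(l-c)^2+1/5\qquad\text{whenever }x_k>0\text{ and }1\le l\le n. \tag{4.4}$$

If $t>0$, then $\Theta\ge n-1/2-\zeta/2$ and $c\ge n-0.1$. In that case (4.4) forces the support to be $\{n\}$, which is impossible. Hence $t=0$.

Let $i<n$ be the smallest index in the support. For any $k\ge i+2$, one of $(i-c)^2$ and $(k-c)^2$ exceeds $(i+1-c)^2$ by at least $1$. So (4.4) confines the support to $\{i,i+1\}$. The inequalities $F_i(X)\le\zeta$ and $F_{i+1}(X)\ge-\zeta$ become

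$$(1.8-\Delta_i)x_{i+1}+(\alpha-1)(\Lambda+1.8i)\le\zeta,\qquad-\Delta_ix_i+(\alpha-1)(\Lambda+1.8(i+1))\ge-\zeta.$$

The ratio of the second coefficient of $\alpha-1$ to the first lies in $[1,2]$. Eliminating $\alpha-1$ gives

$$\Delta_ix_i+x_{i+1}\le3\zeta\le0.3\Delta.$$

Thus $x_i=\alpha-x_{i+1}>0.9$ and $\Delta_i=0$, that is, $i=j$. Since $\|v\|<0.1$, this proves (iii). If $\tilde X$ is a solution, then $v=0$ and $\zeta=0$. Hence $x_{j+1}=0$, and $F_j(X)=0$ gives $\alpha=1$. This proves (ii). □

We say that an index $j$ is *hidden from* a subspace $V\subseteq R^n$ if some $Y\in\mathcal H$ with $\|Y\|_{\mathcal H}\le2n$ satisfies $Yv=E_jv$ for all $v\in V$. It is then hidden from every subspace of $V$ as well.

**Lemma 4.2.** *If $\dim V\le T<n$, then all but at most $8T$ of the indices $1,\dots,n-1$ are hidden from $V$.*

*Proof.* For an index set $A$, consider the functionals $v\mapsto v_k$ on $V$, with $k\in A$. Choose among them a basis of their span that has maximal volume, and let $I(A)$ be its index set. Then $|I(A)|\le T$. By Cramer's rule, each of these functionals is a combination of the basis with coefficients in $[-1,1]$.

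Let $I_1=I(\{1,\dots,n\})$, and let $I_2=I(A)$, where $A$ consists of the indices at distance at least $2$ from $I_1$. For all but at most $8T$ indices $j$, both $j$ and $j+1$ are at distance at least $2$ from $I_1\cup I_2$. For such $j$ there are vectors

$$u=e_j-\sum_{i\in I_1}b_ie_i,\qquad u'=e_{j+1}-\sum_{i\in I_2}b_i'e_i,\qquad|b_i|,|b_i'|\le1,$$

orthogonal to $V$. An index in the support of $u$ and an index in the support of $u'$ are within distance $1$ only if they are $j$ and $j+1$. Hence $Y=E_j-u(u')^T-u'u^T$ belongs to $\mathcal H$. It agrees with $E_j$ on $V$, and $\|Y\|_{\mathcal H}\le2\|u\|\|u'\|\le2(T+1)\le2n$. □

**Theorem 4.3.** *Let $n\ge100$, and consider any randomized method that makes at most $n/20$ evaluations of $F$. There is a problem (1.1) in $n+1$ variables on which its output satisfies $\|\Phi_{\rm FB}\|\le(10n)^{-9}$ with probability less than $1/2$. In this problem $M$ is symmetric with exactly one negative eigenvalue, $\|M\|,\|q\|\le200n^6$, the level sets of $\Psi$ are bounded, and the unique solution is a coordinate vector.*

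*Proof.* Choose $j$ uniformly from $\{1,\dots,n-1\}$. Independently, let the free entries of $N\in\mathcal H$ be independent centered Gaussians with variance $\tau^2$. By Chebyshev's inequality, $N$ is admissible with probability at least $0.999$. Fix the random choices of the method, and let $T=\lfloor n/20\rfloor$.

Only the term $N+\Delta E_j$ in (4.1) is unknown. An evaluation at $(v,t)$ is therefore equivalent to the answer $(N+\Delta E_j)v$. Let $\Pr_j$ refer to these answers, for fixed $j$, and let $\Pr_0$ refer to the answers $Nv$. Say that the method *names* $j$ if $j$ is the only index with $x_j>1/2$ in its output.

For fixed $j$, interrupt the method just before a query $v_l$ if $j$ is not hidden from $V_l=\operatorname{span}(v_1,\dots,v_l)$. We compare the laws of the interrupted transcript under $\Pr_j$ and $\Pr_0$.

Let $\Pi_l$ be the orthogonal projection of $\mathcal H$ onto the orthogonal complement of $\{Y\in\mathcal H:YV_l=0\}$. Before an interruption, let $Y_l$ be the element of $\mathcal H$ of least norm that agrees with $E_j$ on $V_l$. Put $\Pi_0=0$ and $Y_0=0$. Then $\Pi_lY_l=Y_l$, $\Pi_{l-1}Y_l=Y_{l-1}$ and $\|Y_l\|_{\mathcal H}\le2n$. The first $l$ answers determine, and are determined by, $\Pi_lN+\Delta Y_l$ under $\Pr_j$ and $\Pi_lN$ under $\Pr_0$.

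Each query is a function of the earlier answers. Given those answers, $(I-\Pi_{l-1})N$ is therefore still a centered isotropic Gaussian on its subspace. So the $l$th answer is equivalent to a Gaussian vector with covariance $\tau^2(\Pi_l-\Pi_{l-1})$, whose mean is $\Delta(Y_l-Y_{l-1})$ under $\Pr_j$ and $0$ under $\Pr_0$. The increments $Y_l-Y_{l-1}$ are mutually orthogonal. By the chain rule, the relative entropy of the two transcript laws is at most

$$\frac{\Delta^2(2n)^2}{2\tau^2}=2\cdot10^{-4}.$$

By Pinsker's inequality, their total variation distance is at most $0.01$. Consequently,

$$\Pr\nolimits_j(\text{the method names }j)\le\Pr\nolimits_0(\text{it is interrupted for }j\text{, or names }j)+0.01.$$

Under $\Pr_0$ the uninterrupted run does not depend on $j$. It names at most one index, and by Lemma 4.2 it would be interrupted for at most $8T$ indices. Averaging over $j$ and over the random choices of the method, we see that the correct index is named with probability at most

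$$\frac{8T+1}{n-1}+0.01<0.43.$$

Conditionally on $N$ being admissible, this probability is less than $1/2$. It is therefore less than $1/2$ for some admissible $N$ and some $j$. Lemma 4.1 completes the proof. □

**Remark 4.4.** With the same parameters $s=1$, $K=200n^6$ and $\varepsilon=(10n)^{-9}$, Theorem 3.7 handles every monotone problem with $O(\log^4n)$ evaluations. The problems (4.1) have a symmetric constant Jacobian and bounded level sets, so they satisfy the assumptions of [10]. There is no conflict with the theorems there, which assert asymptotic stationarity of $\Psi$.
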